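# A Sharp Threshold for Graph Pooling on Sparse Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph pooling is meant to shrink a graph while keeping its large-scale organization. Existing theory compares pooling operators on worst-case pairs of graphs and does not say when this goal is attainable. We answer that question for graph classification on degree-regular stochastic block models with any number of communities, including nested ones. Let $d+1$ be the degree and $\lambda$ the largest modulus of a nontrivial eigenvalue. Community structure can be detected in the input graph when $d\lambda^2\ge1$. We prove that it can survive arbitrarily strong pooling **if and only if $d\lambda^4\ge1$**. Below this threshold, a constant amount of compression makes the pooled graph contiguous to that of a model without communities. The constant holds uniformly over all pooling rules computed by finitely many rounds of finite-precision message passing, and the downstream classifier is unrestricted. Between the two thresholds, the information lost is where crossing edges attach inside clusters, which is what padded substructures retain.

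## 1 Introduction

Hierarchical Graph Neural Networks (GNNs) alternate message passing with steps that merge or discard nodes [1]. The design presumes that communities are a coarse feature of a graph and will therefore remain visible after coarsening. Experiments give this presumption only mixed support [2].

Sbicego, Dong and Thanou [3] locate the problem in the collapse of clusters into supernodes. They compare three architectures:

- Pool-GNN collapses each cluster immediately.
- IP-GNN first processes the subgraph induced by each cluster.
- PSA-GNN also pads each cluster with its crossing edges and their endpoints.

They separate these architectures on specific pairs of graphs, and they observe large gaps on benchmarks drawn from stochastic block models (SBMs). It remains unclear whether such gaps reflect the chosen operators or a limit on pooling itself.

We show that there is such a limit and locate it exactly.

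- **A Common Model for Pooling (Section 3.1).** We treat node dropping, cluster contraction and dense assignment together, and measure the output by its number of *ports*.
- **The Pooling Threshold (Section 3.2).** Classification remains possible at every compression ratio exactly when $d\lambda^4\ge1$. The main result is the impossibility below this value.
- **The Value of Padding (Section 3.3).** When $d\lambda^4<1\le d\lambda^2$, padded substructures determine the class. To match them with $\varepsilon n$ supernodes, $\Theta(\log(1/\varepsilon))$ bits per crossing edge are necessary and sufficient.
- **Hierarchical Benchmarks (Section 4).** Ring-versus-bipartite tasks occur on both sides of the threshold.

## 2 Background

**Notation.** Fix $d\ge2$ and $D=d+1$. A graph $G$ is a pairing of the half-edges $[n]\times[D]$, with loops and multiple edges allowed. The partner of a half-edge $h$ is $\bar h$. All limits are taken as $n\to\infty$, with $Dn$ even.

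**Block models.** A model consists of a positive distribution $\pi$ on $[q]$ and a symmetric matrix $W$ with positive entries, such that $P_{xy}=\pi_yW_{xy}$ is stochastic. Nodes draw independent communities, or *spins*, $\sigma_v\sim\pi$. The pairing is then drawn with probability proportional to $\prod_{uv\in G}W_{\sigma_u\sigma_v}$, as in the regular SBM of [4]. We write $\mathbb P$ for this law and $\mathbb Q$ for the uniform pairing, which is the case $W\equiv1$.

The matrix $P$ has eigenvalues $1,\lambda_1,\dots,\lambda_{q-1}$, with eigenfunctions $1,\varphi_1,\dots,\varphi_{q-1}$ orthonormal in $L^2(\pi)$. Put $\varphi=(\varphi_a)_a$ and $\lambda=\max_a|\lambda_a|$.

**Definition 1 (Statistical comparisons).** A representation of $G$ *separates* two models if the total variation distance between its two laws tends to 1. The laws are *mutually contiguous* if they have the same sequences of events of vanishing probability.

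Separation means that some classifier has accuracy tending to 1. Under mutual contiguity, the error of every classifier stays bounded away from 0.

## 3 From Expressivity to Information Loss

### 3.1 Pooling Networks and Their Ports

**Definition 2 (Pooling network).** Each node draws an independent random label from a fixed finite set. For a fixed number of rounds, it sends along each half-edge a message from a finite alphabet. Messages are arbitrary functions of the node's label and of what it has received so far.

- The *state* of a node consists of its label and all messages it received.
- The *type* $t$ of a half-edge is the pair (messages sent, messages received). Its partner has the reversed type $\bar t$.
- Each edge is *merged*, *kept* or *dropped* according to $\{t,\bar t\}$.
- *Clusters* are the components of the merged edges. Their sizes must be bounded over all inputs.
- A *port* is a nonempty class of kept half-edges that share a cluster and a type.

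The *pooled graph* $H$ records all states, all merged edges, and the number of kept edges between each pair of ports. The *ratio* of the network is the limit in probability of the number of ports divided by $n$.

The ratio does not depend on the block model. The definition is generous to the classifier, since $H$ contains every node embedding and a spanning tree of every cluster. It omits only how dropped half-edges were paired and which member of a port carries which edge. It covers the following families.

**Node dropping.** Keeping the $\varepsilon n$ nodes whose score passes a threshold gives ratio at most $D\varepsilon$, whatever the depth and width of the scoring network.

**Cluster contraction.** Suppose there are $\varepsilon n$ clusters and kept half-edges have at most $2^b$ types. We then say that the network uses $b$ *bits per crossing edge*. Its ratio is at most $2^b\varepsilon$, and communication along merged edges is not charged. Several pooling levels form a single network, because bounded clusters can simulate supernodes.

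**Dense pooling.** Consider soft assignments $\mathbf S$ to a fixed number of clusters. After neighbors exchange their embeddings, $\mathbf S^\top\mathbf A\mathbf S$ and $\mathbf S^\top\mathbf X$ are functions of the states. No edge needs to be kept. The same holds for a flat GNN with a global readout.

### 3.2 The Pooling Threshold

A heuristic suggests where the threshold lies. A collapsed ball of radius $r$ has about $d^r$ outgoing edges. Two typical ones attach at distance $2r$, so their spins have correlation $\lambda^{2r}$. The Kesten–Stigum quantity of the coarse graph, its degree times its squared correlation, is therefore about $(d\lambda^4)^r$.

A learned rule could choose better shapes, mix scales, or leave promising regions uncompressed. Our main theorem shows that none of this moves the threshold.

**Theorem 3.** If $d\lambda^4<1$, there is $\varepsilon_0=\varepsilon_0(d,\pi,W)>0$ with the following property. For every pooling network of ratio at most $\varepsilon_0$, the laws of $H$ under $\mathbb P$ and $\mathbb Q$ are mutually contiguous.

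The constant $\varepsilon_0$ does not depend on the depth, the alphabet or the cluster sizes. On the other side of the threshold, rules based on random seeds suffice.

**Theorem 4.** Consider two models with parameters $\lambda>\lambda'$, and let $\varepsilon>0$. If $d\lambda^4\ge1$, some node-dropping network of ratio at most $\varepsilon$ separates them. If $d\lambda^4>1$, so does some contraction network of ratio at most $\varepsilon$ that drops nothing.

Mutual contiguity is transitive. Hence **two models with $\lambda>\lambda'$ can be separated at every positive ratio if and only if $d\lambda^4\ge1$.**

### 3.3 The Value of Padded Substructures

Padded substructures record where each crossing edge attaches. The next result gives the cost of replacing them with messages.

**Proposition 5.** Suppose $\lambda>\lambda'$ and $d\lambda^4<1\le d\lambda^2$. The padded substructures of any partition separate the two models. A separating network with at most $\varepsilon n$ clusters needs at least $\log_2(1/\varepsilon)-O(1)$ bits per crossing edge, and $O(\log(1/\varepsilon))$ bits suffice.

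Networks that keep no edges fail at every signal strength.

**Proposition 6.** For every model and every network that keeps no edges, the total variation distance between the laws of $H$ under $\mathbb P$ and $\mathbb Q$ tends to 0.

All proofs are in Appendices A–D.

## 4 Consequences for Hierarchical Benchmarks

Consider a regular analogue of the Macro-Hierarchies task of [3]. Take degree 8 and eight macro-communities, each made of four equal micro-communities. The macro-communities form a ring in one class and $K_{4,4}$ in the other. A step of $P$ does one of four things:

- with probability $\alpha/2$, it stays in its micro-community;
- with probability $\alpha/2$, it moves uniformly within its macro-community;
- with probability $\alpha$, it moves uniformly to an adjacent macro-community;
- otherwise, it moves uniformly over all communities.

For $0<\alpha<1/2$, the ring has $\lambda=\alpha(1+1/\sqrt2)$ and the bipartite class has $\lambda'=\alpha$.

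| $\alpha$ | $d\lambda^2$ | $d\lambda^4$ | Flat or dense readout | Pooling at small ratio | Padded substructures |
|---|---|---|---|---|---|
| 0.3 | 1.84 | 0.48 | chance | cannot separate | separate |
| 0.4 | 3.26 | 1.52 | chance | can separate | separate |

The two tasks have the same numbers of blocks and levels. These descriptors therefore cannot decide whether a hierarchy survives pooling.

## 5 Related Work

**Graph pooling.** Bianchi and Lachi [5] and Lachi et al. [6] give conditions under which pooling preserves or increases Weisfeiler–Leman expressivity, and [3] adds the separations described above. Loukas [7] gives spectral guarantees for coarsening. The closest statistical work is that of Ghoroghchian, Dasarathy and Draper [8]. They give recovery conditions for a coarsened SBM whose node groups are chosen without reference to the edges, under assumptions on how the groups meet the communities. Our groups are computed from the graph, and our converse covers every rule in Definition 2.

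**Detection in block models.** The quantity $d\lambda^2$ goes back to Kesten and Stigum [9]. Mossel, Neeman and Sly [10] used cycle counts and contiguity to study detection from the full graph, and Banks et al. [11] treated general models. We use small subgraph conditioning [12, 13] with the overlap truncation of Coja-Oghlan et al. [14]. Baranwal [15] shows that $d\lambda^2$ governs the value of depth for a message-passing node classifier. The new step here is non-reconstruction after pooling, in a regime where reconstruction can hold on the input graph.

## 6 Conclusion

Detecting a hierarchy and compressing it are different problems. A branching number $d\ge\lambda^{-2}$ suffices for the first, while arbitrarily strong pooling requires $d\ge\lambda^{-4}$. In between, the case for keeping crossing edges attached to their substructures is information-theoretic.

The results concern exactly regular degrees, labels independent of the communities, and rules of fixed depth. We do not prove the analogue for Poisson degrees. Global policies such as Leiden are also not covered. Some restriction of this kind is needed, since an unrestricted policy could classify the graph first and encode the answer in its partition. Finally, the positive results show that a representation contains the class, and do not show that training will extract it.

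## References

[1] D. Grattarola, D. Zambon, F. M. Bianchi, C. Alippi. Understanding pooling in graph neural networks. *IEEE TNNLS*, 2022.

[2] D. Mesquita, A. Souza, S. Kaski. Rethinking pooling in graph neural networks. *NeurIPS*, 2020.

[3] L. Sbicego, X. Dong, D. Thanou. Hierarchical graph representation learning with pooling-induced substructures. arXiv:2611.14126.

[4] A. Coja-Oghlan, M. Hahn-Klimroth, P. Loick, N. Müller, K. Panagiotou, M. Pasch. Inference and mutual information on random factor graphs. arXiv:2007.07494.

[5] F. M. Bianchi, V. Lachi. The expressive power of pooling in graph neural networks. *NeurIPS*, 2023.

[6] V. Lachi, A. Moallemy-Oureh, A. Roth, P. Welke. Expressive pooling for graph neural networks. *TMLR*, 2025.

[7] A. Loukas. Graph reduction with spectral and cut guarantees. *JMLR*, 2019.

[8] N. Ghoroghchian, G. Dasarathy, S. Draper. Graph community detection from coarse measurements. *AISTATS*, 2021.

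[9] H. Kesten, B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.

[10] E. Mossel, J. Neeman, A. Sly. Stochastic block models and reconstruction. arXiv:1202.1499.

[11] J. Banks, C. Moore, J. Neeman, P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

[12] N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.

[13] S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.*, 1995.

[14] A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang, T. Kapetanopoulos. Charting the replica symmetric phase. arXiv:1704.01043.

[15] A. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676.

[16] W. Richter. Multi-dimensional local limit theorems for large deviations. *Theory Probab. Appl.*, 1958.

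[17] U. Haagerup. An example of a non nuclear C\*-algebra which has the metric approximation property. *Invent. Math.*, 1979.

## Appendix Overview

- **Appendix A** collects standard facts and identifies what pooling forgets.
- **Appendix B** proves non-reconstruction after pooling, which is the core of the argument.
- **Appendix C** proves Theorem 3 and Proposition 6.
- **Appendix D** proves Theorem 4 and Proposition 5.

## A Preliminaries

**Conventions.** In Appendices A–C, we orient each edge independently at random and add the orientation to types and states. This adds information, at most doubles the ratio, and ensures $t\ne\bar t$.

The run of a network lifts to every covering graph. Clusters are therefore trees, since a cycle of merged edges would lift to arbitrarily long ones. For the same reason, every possible type occurs with positive probability on the labelled $D$-regular tree. Local quantities are evaluated on the universal cover, which matters only at $o(n)$ nodes.

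**Standard facts.**

**(F1) Local structure.** Under $\mathbb P$, neighborhoods converge to the labelled $D$-regular tree, carrying an independent stationary Markov chain with kernel $P$. The count of each neighborhood of fixed radius, including its spins, is $n$ times its limiting probability plus $O_{\mathbb P}(\sqrt n)$. In particular, the number $m_t$ of half-edges of type $t$ is $\Theta(n)$ with high probability.

**(F2) Cycles.** The counts of cycles of each length and each labelled neighborhood of fixed radius converge to independent Poisson variables. Under $\mathbb Q$, cycles of length $k$ have total mean $d^k/2k$ and carry disjoint, independently labelled trees. Under $\mathbb P$, each mean is multiplied by $\operatorname{tr}P^k=1+\sum_a\lambda_a^k$.

These are the usual bounded-difference and factorial-moment calculations [10, 12]. One conditions on the spins and on the numbers of edges between communities, which fluctuate by $O_{\mathbb P}(\sqrt n)$. The pairing is then uniform subject to these numbers. A fixed set of disjoint pairs occurs with probability $(1+o(1))\prod W_{\sigma_u\sigma_v}/(Dn)$.

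**(F3) Random matchings.** For $x,y\in[q]^m$, let $F^W(x,y)$ be the average of $\prod_iW_{x_iy_{\rho(i)}}$ over permutations $\rho$. Put $u=m^{-1/2}\sum_i\varphi(x_i)$ and $u'=m^{-1/2}\sum_i\varphi(y_i)$. For $|u|+|u'|\le c\sqrt m$,

$$F^W(x,y)=\prod_aM_{\lambda_a}(u_a,u'_a)\cdot\exp O\!\left(\frac{1+|u|^3+|u'|^3}{\sqrt m}\right).$$

Here $M_r$ is the standard bivariate normal density with correlation $r$, divided by the one with correlation 0.

Indeed, $F^W$ is the probability that $m$ independent pairs of law $\pi_xW_{xy}\pi_y$ have the given letter counts, divided by the same probability for $W\equiv1$. The estimate is then the lattice local limit theorem [16]. In the same way, $Z(\sigma)=\mathbb E_{\mathbb Q}\prod_{uv}W_{\sigma_u\sigma_v}$ converges locally uniformly to a positive continuous function of $n^{-1/2}\sum_v\varphi(\sigma_v)$.

**(F4) Sparsity.** For each $\eta>0$ there is $\delta_1>0$ such that, with high $\mathbb Q$-probability, every set of $u\le\delta_1n$ nodes spans at most $(1+\eta)u$ edges. This follows from the union bound $\sum_u(C(u/n)^\eta)^u=o(1)$.

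**(F5) Small subgraph conditioning [13].** Let $L_n\ge0$ with $\mathbb E_{\mathbb Q}L_n\to1$. Suppose a countable family of counts converges to independent Poisson variables, with means $\mu_c$ under $\mathbb Q$ and means $\mu_c(1+\delta_c)>0$ under $L_n\,d\mathbb Q$. If

$$\limsup\mathbb E_{\mathbb Q}L_n^2\le\exp\Big(\sum_c\mu_c\delta_c^2\Big)<\infty,$$

then $L_n$ converges in law to an almost surely positive variable of mean 1.

**What pooling forgets.** Let $S$ consist of the states and merged edges. Let $\tau$ permute each port uniformly and independently, and fix all other half-edges. Write $G^\tau$ for the graph in which each kept edge $\{i,j\}$ is replaced by $\{\tau i,\tau j\}$.

**Lemma 7.** Under $\mathbb Q$, given $S$, the unmerged edges form independent uniform matchings between the types $t$ and $\bar t$. Given $H$, the kept edges are distributed as those of $G^\tau$, for any fixed compatible $G$.

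*Proof.* This is the rectangle property of communication protocols. By induction on rounds, every pairing that matches each type $t$ with $\bar t$ produces the same states. All these pairings are equally likely. The permutations $\tau$ act transitively on the kept pairings with given numbers of edges between ports. ∎

## B Non-Reconstruction After Pooling

The *strength* of an observation $Y$ about a spin $x\sim\pi$ is $\mathbb E|\mathbb E[\varphi(x)\mid Y]|^2$. It is at most $q-1$ and cannot increase when $Y$ is post-processed.

Fix the labelled tree. Draw $\tau$, reattach the kept edges accordingly, and run the Markov chain. Let $x_i$ be the spin at the node of $\tau i$. We call $(x_i)$ the *scrambled chain*.

For a kept half-edge $i$, follow every path from its cluster across $R+1$ kept edges. Let $\partial_R$ collect the variables $x_j$ at the far ends of the last edges crossed. Let $\iota_R(i)$ be the strength of $\partial_R$ about $x_i$, with $\tau$ unobserved.

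**Proposition 8.** If $d\lambda^4<1$, there is $\varepsilon_1(d,\pi,W)>0$ such that every network of ratio at most $\varepsilon_1$ satisfies

$$\lim_{R\to\infty}\lim_{n\to\infty}\frac1n\,\mathbb E_{\mathbb Q}\sum_i\iota_R(i)=0.$$

Fix $\gamma$ with $\lambda<\gamma<d^{-1/4}$. In this appendix, constants $C$ depend only on $d,\pi,W,\gamma$.

### B.1 An $\ell^2$ Inequality for Information on Trees

Let $T$ be a finite tree of maximum degree at most $D$. Let $\sigma$ be a Markov chain on $T$ with marginals $\pi$, whose edge kernels have eigenfunctions $\varphi_a$ with eigenvalues of modulus at most $\gamma$.

Let the observations $Y=(Y_j)$ be conditionally independent given $\sigma$. Assume that $Y_j$ depends only on $\sigma_{w_j}$ and has strength $y_j$ about it, and that each node has at most $D$ observations. For probability vectors $\nu,\nu'$ on $T$, put

$$X(\nu)=\mathbb E\Big|\sum_v\nu(v)\,\mathbb E[\varphi(\sigma_v)\mid Y]\Big|^2,\qquad \Gamma(\nu,\nu')=\sum_{v,w}\nu(v)\nu'(w)\gamma^{\operatorname{dist}(v,w)}.$$

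Write $X(v)$ when $\nu$ is the point mass at $v$, and $\|\cdot\|$ for the operator norm.

**Lemma 9.** We have $\sum_vX(v)^2\le C\sum_jy_j^2$. More generally, for any finite family $(\nu_i)$,

$$\sum_iX(\nu_i)^2\le C\,\big\|(\Gamma(\nu_i,\nu_{i'})^2)_{i,i'}\big\|\sum_jy_j^2 .$$

*Proof.* Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $Y$. Let $I$ be the mutual information between $\sigma$ and $\sigma'$.

**(1) A norm bound.** This step is a form of Haagerup's inequality [17]. Root $T$ at a leaf. Put $(\Pi f)(v)=f(\text{parent of }v)$, with value 0 at the root, so that $\|\Pi\|\le\sqrt d$. The matrix $(\theta^{\operatorname{dist}(v,w)})$ is entrywise at most $(\sum_k\theta^k\Pi^k)(\sum_k\theta^k\Pi^k)^\top$. Hence

$$\|(\theta^{\operatorname{dist}(v,w)})\|\le(1-\theta\sqrt d)^{-2}\qquad(0<\theta<d^{-1/2}).\tag{1}$$

**(2) An upper bound on $I$.** Put $\xi_j=\mathbb E[\varphi(\sigma_{w_j})\mid Y_j]$, and let $Q_0$ be the product of the marginal laws of the $Y_j$. By Bayes' rule, the density of $Y$ given $\sigma$, relative to $Q_0$, is

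$$\ell_\sigma=\prod_j\big(1+\xi_j\cdot\varphi(\sigma_{w_j})\big).$$

Let $z$ be the unconditional density of $Y$. Relative to two independent chains and $Q_0$, the triple $(\sigma,\sigma',Y)$ has density $\ell_\sigma\ell_{\sigma'}/z$. The chain rule gives

$$I=\mathbb E\log(\ell_\sigma\ell_{\sigma'})-\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid\sigma,\sigma')\,\|\,Q_0\big)-\mathbb E\log z .$$

Since $\mathbb E\log z\ge0$, the Donsker–Varadhan inequality yields

$$I\le\mathbb E\log\mathbb E_{Q_0}[\ell_\sigma\ell_{\sigma'}]=\sum_j\mathbb E\log\Big(1+\varphi(\sigma_{w_j})^\top\mathbb E[\xi_j\xi_j^\top]\,\varphi(\sigma'_{w_j})\Big).$$

The matrices $\mathbb E\,\xi_j\xi_j^\top$ and $\mathbb E\,\varphi(\sigma'_{w_j})\varphi(\sigma_{w_j})^\top$ are positive semidefinite, with traces $y_j$ and $X(w_j)$. Using $\log(1+s)\le s$, we obtain

$$I\le\sum_jy_jX(w_j).\tag{2}$$

**(3) A lower bound on $I$.** Let $\zeta_v=\varphi(\sigma_v)-\mathbb E[\varphi(\sigma_v)\mid\sigma_{\mathrm{parent}(v)}]$, with $\zeta_v=\varphi(\sigma_v)$ at the root. These are martingale differences bounded by $B=2\max|\varphi|$. Azuma's inequality gives $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{B^2|u|^2/2}$ for all $u$.

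It follows that $\operatorname{Cov}\zeta\preceq B^2\,\mathrm{Id}$. Applying Donsker–Varadhan conditionally on $\sigma'$ also gives $\mathbb E|\mathbb E[\zeta\mid\sigma']|^2\le2B^2I$. Put

$$\Xi=\mathbb E[\zeta\zeta'^\top]=\mathbb E\big[\mathbb E[\zeta\mid\sigma']\,\zeta'^\top\big].$$

Cauchy–Schwarz, applied to each row with the covariance bound, gives $\|\Xi\|_F^2\le2B^4I$.

Expanding along ancestors, write $\sum_v\nu_i(v)\varphi_a(\sigma_v)=\langle c_{ia},\zeta\rangle$. Only the coordinates $\zeta_{w,a}$ occur. The coefficient of $\zeta_{w,a}$ has modulus at most $\sum_v\nu_i(v)\gamma^{\operatorname{dist}(v,w)}$, where $v$ ranges over $w$ and its descendants. Summing over common ancestors gives

$$|\langle c_{ia},c_{i'a}\rangle|\le\Gamma(\nu_i,\nu_{i'})/(1-\gamma^2).$$

We have $X(\nu_i)=\sum_ac_{ia}^\top\Xi\,c_{ia}$. Hence, for $s_i\ge0$,

$$\sum_is_iX(\nu_i)\le\|\Xi\|_F\sum_a\Big\|\sum_is_ic_{ia}c_{ia}^\top\Big\|_F\le C\sqrt I\,\Big(\sum_{i,i'}s_is_{i'}\Gamma(\nu_i,\nu_{i'})^2\Big)^{1/2}.$$

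Taking $s_i=X(\nu_i)$ gives

$$\sum_iX(\nu_i)^2\le C\,\|(\Gamma(\nu_i,\nu_{i'})^2)\|\,I.\tag{3}$$

**(4) Combining the bounds.** Apply (3) to the point masses, and (1) with $\theta=\gamma^2<d^{-1/2}$. This gives $\sum_vX(v)^2\le CI$. By (2) and Cauchy–Schwarz, $I\le C(I\sum_jy_j^2)^{1/2}$, so $I\le C\sum_jy_j^2$. Substituting into (3) proves both claims. ∎

### B.2 Cutting a Near-Forest

**Lemma 10.** For each $k\ge2$ there is $\delta_0>0$ such that the following holds with high $\mathbb Q$-probability. Let $G_0\subseteq G$ be any forest together with at most $\delta_0n$ further edges. Then some random set of edges cuts $G_0$ into trees of at most $D^k$ nodes. Apart from $o(n)$ exceptions, each edge is cut with probability at most $2/k$.

*Proof.* Take $\eta=1/(3k)$ in (F4), and put $\delta_0=\eta\delta_1$. Every subgraph of $G_0$ with $v$ nodes then has at most $(1+\eta)v$ edges. For $v\le\delta_1n$ this is (F4), and for larger $v$ it follows from the hypothesis on $G_0$. First cut the $o(n)$ edges on cycles of length at most $k$.

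If the remaining 2-core is nonempty, it contains a path of $k$ edges whose inner nodes have degree 2 in the core. This is clear if some component is a cycle. Otherwise, a core with $v$ nodes and $e$ edges has at most $2(e-v)$ nodes of degree at least 3. It therefore splits into at most $3(e-v)\le e/k$ paths between such nodes, and one of these has at least $k$ edges.

Cut a uniformly chosen edge of this path. The next 2-core contains no edge of the path and does not depend on the choice. Repeating the step leaves a forest and cuts each edge with probability at most $1/k$.

Finally, root the forest, choose a uniform residue modulo $k$, and cut all edges whose depth has that residue. ∎

### B.3 Proof of Proposition 8

**Three kinds of kept edge.** Fix $0<\kappa<\min W$ with $\lambda/(1-\kappa)\le\gamma$. Declare each kept edge *silent* independently with probability $\kappa$. Silent edges resample the spin from $\pi$. The other kept edges use the kernel $(P-\kappa\mathbf 1\pi^\top)/(1-\kappa)$. Averaging over these marks recovers $P$, and all kernels satisfy the hypothesis of Lemma 9.

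Given a parameter $s$, call a port *good* if it has at least $s$ members and at least a fraction $\kappa/2$ of them are silent. A non-silent kept edge is *hidden* if both its ports are good, and *exposed* otherwise.

By the Chernoff bound, each port contributes at most a constant $C_s$ to the expected number of half-edges in ports that are not good, whatever its size. By (F1), there are at most $(2C_s\varepsilon_1+o(1))n$ exposed edges with high probability. Let $G_0$ consist of the merged and exposed edges.

**A more informative experiment.** If $h$ belongs to a hidden edge, let $\mathcal N(h)$ consist of $h$ and the silent members of its port. For any other kept half-edge, let $\mathcal N(h)=\{h\}$. Define channels $\mathcal E_R(h)$ and observations $Y_R(j)$ recursively:

- $\mathcal E_0(h)$ outputs its input spin.
- $Y_R(j)$ is obtained by sending the spin at the node of $j$ across its edge and into $\mathcal E_R(\bar j)$.
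- $\mathcal E_{R+1}(h)$ places its input at the node of a uniform, unobserved member of $\mathcal N(h)$. It extends this spin through the cluster by the Markov chain. It outputs $Y_R(j)$ for all kept $j\ne h$ in that cluster.

Let $y_R(h)$ be the strength of $\mathcal E_R(h)$. Let $X_R(v)$ be the strength about $\sigma_v$ of all the $Y_R(j)$ in the cluster of $v$. By induction, $\mathcal E_{R+1}(h)$ is a post-processing of $\mathcal E_R(h)$, so both quantities are nonincreasing in $R$.

This experiment dominates the scrambled chain. To see this, generate $\tau$ in two stages. First draw a uniform $\tau_0$. Then, moving away from the cluster of $i$, consider each cluster entered through a hidden edge, attached at $h$. Exchange that edge with the one attached at a uniform member of $\mathcal N(h)$.

The choice of edges to exchange depends only on ports and marks, and is independent of $\tau_0$. The resulting $\tau$ is therefore uniform and independent of the marks. Reveal $\tau_0$ and the marks. Observations behind silent edges are independent of everything else, and the remaining observations are exactly those defined above on $G^{\tau_0}$.

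Thus $\iota_R(i)$ is at most the average of $X_R$ at the node of $\tau_0i$ in $G^{\tau_0}$. By Lemma 7, this graph has law $\mathbb Q$. Define

$$\alpha=\lim_R\lim_n\frac1n\sum_vX_R(v)^2,\qquad\beta=\lim_R\lim_n\frac1n\sum_{h\text{ hidden}}y_R(h)^2.$$

The inner limits exist in probability by (F1). It suffices to prove $\alpha=0$.

**(1) Exposed edges cannot sustain information.** Assume $2C_s\varepsilon_1<\delta_0$, and cut $G_0$ by Lemma 10. Let $T$ be a resulting tree and $v\in T$.

Expand the recursion for $X_{R+D^k}(v)$ along the exposed edges of $T$, where no scrambling occurs. This gives conditionally independent observations, one for each half-edge at a node of $T$ whose edge is not in $T$. Each has remaining depth at least $R$. Replacing it by its depth-$R$ version adds information and removes the dependence on $v$. The strengths are then bounded as follows:

- silent and dropped edges have strength 0;
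- a hidden half-edge $j$ has strength at most $y_R(\bar j)$;
- a cut edge at a node $w$ has strength at most $X_R(w)$, since it supplies part of the data defining $X_R(w)$.

Apply Lemma 9 to each tree, sum over trees, and average over the cut. Taking limits gives

$$\alpha\le C(\beta+\alpha/k).\tag{4}$$

**(2) Hidden edges lose information.** Fix a cluster $A$. For each hidden $h$ in $A$, let $\nu_h$ be the law of the node of a uniform member of $\mathcal N(h)$. Apply Lemma 9 on $A$ with the observations $Y_R(j)$. We have $y_{R+1}(h)\le X(\nu_h)$, and an observation at $v$ has strength at most $X_R(v)$. Therefore

$$\sum_hy_{R+1}(h)^2\le C\,\|(\Gamma(\nu_h,\nu_{h'})^2)\|\sum_{v\in A}X_R(v)^2 .$$

Fix $\theta\in(\gamma^2,d^{-1/2})$. For independent $v\sim\nu_h$ and $w\sim\nu_{h'}$, Cauchy–Schwarz gives

$$\Gamma(\nu_h,\nu_{h'})^2\le\mathbb E\,\theta^{\operatorname{dist}(v,w)}\cdot\mathbb E\,(\gamma^2/\theta)^{\operatorname{dist}(v,w)}.$$

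Each $\nu_h$ has atoms of size at most $2D/(\kappa s)$, and degrees are bounded. The second factor is therefore at most some $\omega(s)$ that tends to 0 as $s\to\infty$, uniformly over clusters.

The matrix $(\nu_h(v))_{h,v}$ has row sums 1. Its column sums are at most $2D/\kappa$, because $\mathcal N(h)$ contains at least a fraction $\kappa/2$ of its port. Its squared norm is thus at most $2D/\kappa$. By (1), the matrix of first factors has norm at most $C$. Summing over clusters gives

$$\beta\le C\,\omega(s)\,\alpha.\tag{5}$$

Choose $k$ and $s$ so large that (4) and (5) imply $\alpha\le\alpha/2$. Then choose $\varepsilon_1<\delta_0/(2C_s)$. None of these choices depends on the network. ∎

## C Proofs of Theorem 3 and Proposition 6

### C.1 Stability of the Pooled Graph

For distinct kept half-edges $i,j$ in one cluster, put $\chi_r(i,j)=\mathbb E_\tau\, r^{\operatorname{dist}(\tau i,\tau j)}$. Define matrices indexed by kept types by

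$$N^{ab}_{tt'}=\lim_n\,(m_tm_{t'})^{-1/2}\sum_{i,j}\chi_{\lambda_a}(i,j)\,\chi_{\lambda_b}(i,j),\qquad J_{tt'}=\mathbf 1\{t'=\bar t\}.$$

The sum runs over such pairs with types $t$ and $t'$.

Let $\varepsilon_0$ be the smaller of two constants from Proposition 8. The first is for the given model. The second is for the model with uniform spins $\pm1$ and $W_{xy}=1+\gamma xy$.

**Lemma 11.** If the ratio is at most $\varepsilon_0$, every matrix $\lambda_a\lambda_bN^{ab}J$ has spectral radius less than 1.

*Proof.* Put $\Theta_{tt'}=\lim_n m_t^{-1}\sum_{i,j}\gamma^2\chi_\gamma(i,j)^2$, where $i$ has type $t$ and $\bar j$ has type $t'$. After a diagonal similarity, $\lambda_a\lambda_bN^{ab}J$ is entrywise at most $(\lambda/\gamma)^2\Theta$ in modulus. It suffices to show that $\Theta$ has spectral radius at most 1.

Otherwise, $\Theta f=\rho f$ for some $\rho>1$ and some nonzero $f\ge0$. In the binary model, form the Kesten–Stigum estimator

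$$U_0(i)=f_{t(i)}x_i,\qquad U_{R+1}(i)=\sum_{j\ne i}\gamma\chi_\gamma(i,j)\,U_R(\bar j),$$

where $j$ ranges over the kept half-edges in the cluster of $i$.

By Lemma 7, in the local limit the branches behind the $\bar j$ are independent given that cluster, and their laws depend only on their types. Average over the branch behind $i$, given that $i$ has type $t$. Induction gives $\mathbb E\,x_iU_R(i)=\rho^Rf_t$. Separating diagonal and off-diagonal terms, the vector of second moments satisfies $v_{R+1}\le\Theta v_R+O(\rho^{2R})$. Since $\rho<\rho^2$, it follows that $v_R=O(\rho^{2R})$.

For a type with $f_t>0$, the estimator $U_{R+1}(i)$ therefore has correlation with $x_i$ bounded away from 0. It is a function of the labelled tree and $\partial_R$, which contradicts Proposition 8. ∎

### C.2 Proof of Theorem 3

From here on, constants may depend on the network. Call $S$ *typical* if the frequencies of its finitely many kinds of decorated cluster are within a slowly vanishing distance of their limits. This has high probability under both $\mathbb P$ and $\mathbb Q$.

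**The likelihood ratio.** Under the measure $\mu_S$, let $\sigma$ be an independent stationary chain on each cluster, and let $\tau$ be uniform. Write $x_i$ for the spin at the node of $\tau i$. By Lemma 7, the likelihood ratio of $H$ is

$$L=\mathbb E_{\mu_S}\Big[\Psi_n\prod_{\{i,j\}\text{ kept}}W_{x_ix_j}\Big],\qquad\Psi_n=\frac1{Z(\sigma)}\prod_{\{t,\bar t\}\text{ dropped}}F^W(x|_t,x|_{\bar t}).\tag{6}$$

Let $g$ list the vector $n^{-1/2}\sum_v\varphi(\sigma_v)$ and the vectors $m_t^{-1/2}\sum_{i\text{ of type }t}\varphi(x_i)$ for all unmerged types. It does not depend on $\tau$. By (F3), $\Psi_n$ converges locally uniformly to a positive continuous function of $g$.

Write $\langle\cdot\rangle$ for the probability measure on $(\sigma,\tau)$ obtained by normalizing (6). Let $\hat{\mathbb P}$ draw $G$ from $L\,d\mathbb Q$ and then $(\sigma,\tau)$ from $\langle\cdot\rangle$.

Change variables from $G$ to $G^\tau$. Apart from the pairing of dropped half-edges, $(G^\tau,\sigma)$ has law $\mathbb P$, and $\tau$ is conditionally uniform. By (F1), $g$ is tight under $\hat{\mathbb P}$, and $(G,x)$ converges locally to the scrambled chain.

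For two samples $x,x'$ and each kept type $t$, define the overlaps

$$O_t^{ab}=m_t^{-1/2}\sum_{i\text{ of type }t}\varphi_a(x_i)\varphi_b(x'_i).$$

**(1) The overlaps are small.** For independent samples from $\langle\cdot\rangle$,

$$m_t^{-1}\langle|O_t|^2\rangle=m_t^{-2}\sum_{i,j\text{ of type }t}\langle\varphi(x_i)\cdot\varphi(x_j)\rangle^2 .$$

Fix $R$ and $i$. Condition on $(\sigma,\tau)$ in all clusters more than $R$ kept edges away from the cluster of $i$. This fixes $x_j$ for all but $O(1)$ indices $j$.

The remaining variables change $g$ by $O(n^{-1/2})$. By tightness, with high probability they change $\Psi_n$ by a factor $1+o(1)$. The conditional law of $x_i$ is therefore asymptotically its law given $\partial_R$ in the scrambled chain. Proposition 8 and Jensen's inequality give

$$\hat{\mathbb E}\langle|O|^2\rangle=o(n).\tag{7}$$

**(2) The truncated second moment.** Let $\mathcal B=\{|g|,|g'|\le K,\ |O|\le\delta\sqrt n\}$. By Lemma 7,

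$$\mathbb E_{\mathbb Q}\big[L^2\langle\mathbf 1_{\mathcal B}\rangle\mid S\big]=\mathbb E_{\mu_S\otimes\mu_S}\Big[\mathbf 1_{\mathcal B}\Psi_n\Psi_n'\prod_{\{t,\bar t\}\text{ kept}}F^{W\otimes W}\big((x,x')|_t,(x,x')|_{\bar t}\big)\Big].\tag{8}$$

The nontrivial eigenfunctions of the product model are $\varphi_a\otimes1$, $1\otimes\varphi_b$ and $\varphi_a\otimes\varphi_b$. By (F3), the integrand therefore factors asymptotically into a bounded function of $g$, the same function of $g'$, and

$$\prod_{a,b}\prod_{\{t,\bar t\}}M_{\lambda_a\lambda_b}(O^{ab}_t,O^{ab}_{\bar t}).\tag{9}$$

Clusters are independent under $\mu_S$. For typical $S$, the central limit theorem shows that $g$, $g'$ and the vectors $O^{ab}$ are asymptotically Gaussian. They are uncorrelated, because the two samples are independent and $\mathbb E\,\varphi_a(x_i)\varphi_{a'}(x_j)=0$ for $a\ne a'$. The limiting covariance of $O^{ab}$ is $\Sigma^{ab}=\mathrm{Id}+N^{ab}$.

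The $(a,b)$ factor of (9) equals

$$\det(\mathrm{Id}+rJ)^{-1/2}\exp\big(\tfrac12\langle O^{ab},A_rO^{ab}\rangle\big),\qquad r=\lambda_a\lambda_b,\quad A_r=rJ(\mathrm{Id}+rJ)^{-1}.$$

Moreover,

$$\mathrm{Id}-\Sigma^{ab}A_r=(\mathrm{Id}-rN^{ab}J)(\mathrm{Id}+rJ)^{-1}.$$

By Lemma 11, this matrix stays invertible as $r$ moves from 0 to $\lambda_a\lambda_b$. The eigenvalues of $\Sigma^{ab}A_r$ are real, so by continuity they stay below 1. The Gaussian expectation of (9) is thus finite and equals

$$\Delta=\prod_{a,b}\det(\mathrm{Id}-\lambda_a\lambda_bN^{ab}J)^{-1/2}=\exp\sum_{\ell\ge1}\frac1{2\ell}\sum_{a,b}\operatorname{tr}(\lambda_a\lambda_bN^{ab}J)^\ell.\tag{10}$$

We next check uniform integrability. Let $A$ and $\Sigma$ be the block matrices over all $(a,b)$, and put $\Sigma_\eta=\Sigma+\eta\,\mathrm{Id}$. For small $\eta>0$ and all $z$,

$$z^\top Az+\eta|z|^2\le(1-2\eta)|\Sigma_\eta^{-1/2}z|^2 .$$

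For small $\delta$, the error factor in (F3) is at most $\exp(o(1)+\eta|O|^2/2)$ on $\mathcal B$.

The vector $\sqrt n\,O$ is a sum of at most $n$ bounded, independent, centered terms. Hence $\mathbb Ee^{\langle u,O\rangle}\le e^{u^\top\Sigma_\eta u/2}$ for $|u|\le c\sqrt n$ and large $n$. The Chernoff bound over a finite net of directions gives

$$\Pr\big(|\Sigma_\eta^{-1/2}O|\ge y\big)\le Ce^{-(1-\eta)y^2/2}\qquad(y\le c'\sqrt n).$$

For small $\delta$, the integrand in (8) is therefore bounded in $L^{1+\eta}$.

It follows that (8) converges to $a_K^2\Delta$, where $a_K$ is the Gaussian expectation of the factor depending on $g$. The same calculation with one sample shows that $a_K$ is the limit of $\mathbb E_{\mathbb Q}[L\langle\mathbf 1_{|g|\le K}\rangle\mid S]$ for typical $S$. Since $\mathbb E_{\mathbb Q}L=1$, we have $a_K\le1$.

Given $\eta'>0$, let $\mathcal A$ be the event that $S$ is typical and $\langle\mathbf 1_{\mathcal B}\rangle\ge1-\eta'$. By (7) and tightness of $g$, we have $\hat{\mathbb P}(\mathcal A)\ge1-\eta'$ for large $K$ and $n$. Also,

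$$\mathbb E_{\mathbb Q}L^2\mathbf 1_{\mathcal A}\le(\Delta+o(1))/(1-\eta').$$

Letting $\eta'\to0$ slowly, we obtain $\tilde L=L\mathbf 1_{\mathcal A}$ with

$$\mathbb E_{\mathbb Q}|L-\tilde L|\to0,\qquad\limsup\mathbb E_{\mathbb Q}\tilde L^2\le\Delta.\tag{11}$$

**(3) Short cycles explain the variance.** Consider a cycle of $H$ through $\ell$ distinct clusters, which enters the $k$-th cluster at $i_k$ and leaves it at $j_k$. Put

$$\delta_c=\sum_a\prod_{k=1}^\ell\lambda_a\chi_{\lambda_a}(i_k,j_k).$$

This number depends only on the ports used. Group cycles into classes $c$ by the pair $(\ell,\delta_c)$. There are finitely many classes for each $\ell$.

The corresponding cycle of $G$ has length $\ell+\sum_k\operatorname{dist}(i_k,j_k)$. By Lemma 7, the $\mathbb Q$-expectation of $\operatorname{tr}P^{\text{length}}$ given $H$ is $1+\delta_c$, which is positive. By (F2), the class counts are asymptotically independent Poisson variables, with means $\mu_c$ under $\mathbb Q$ and $\mu_c(1+\delta_c)$ under $\mathbb P$.

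Given $S$, a sequence $(i_k,j_k)_{k\le\ell}$ with compatible types forms a cycle with probability $(1+o(1))\prod_km_{t(j_k)}^{-1}$. Each cycle arises from $2\ell$ sequences. Expanding $\delta_c^2$ and comparing with (10) gives $\sum_c\mu_c\delta_c^2=\log\Delta$.

By (11) and (F5), $\tilde L$ converges in law under $\mathbb Q$ to a positive variable of mean 1, and so does $L$. Le Cam's first lemma gives mutual contiguity. ∎

**Induced subgraphs.** IP-GNN also sees the attachments of kept edges that have both ends in one cluster. By (F2), the number $j$ of clusters containing such an edge is tight. Revealing those attachments changes (6) by a factor between $C^{-j}$ and $C^j$. The log-likelihood ratio stays tight under both laws, so mutual contiguity persists.

### C.3 Proof of Proposition 6

Without kept edges, $O$ is empty and $\Delta=1$. The derivation of (11) then uses neither Proposition 8 nor Lemma 11, so it holds for every $\lambda$. Thus $\tilde L$ has mean tending to 1 and variance tending to 0, and $\mathbb E_{\mathbb Q}|L-1|\to0$. ∎

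## D Proofs of Theorem 4 and Proposition 5

**A criterion for separation.** Independent Poisson families with means $(a_k)$ and $(a'_k)$ have Hellinger affinity $\exp(-\frac12\sum_k(\sqrt{a_k}-\sqrt{a'_k})^2)$. By (F2), it suffices to find finite families of observable cycle counts for which this sum is arbitrarily large.

Both $\operatorname{tr}P^k$ and $\operatorname{tr}P'^k$ are bounded. Since $\lambda>\lambda'$,

$$\operatorname{tr}P^k-\operatorname{tr}P'^k\ge\lambda^k/2\quad\text{for all large even }k.\tag{12}$$

### D.1 Proof of Theorem 4

**Seeds and valleys.** Fix $r\ge1$, and make each node a seed with probability $p\le d^{-r}$. The *height* of a node is its distance to the nearest seed. For $0\le j\le r$, a *$j$-valley* is a path of $2j+1$ nodes with heights $r,r-1,\dots,r-j,\dots,r$.

Consider a cycle of length $k=\sum_{i\le\ell}(2j_i+1)$. The tree hanging from each of its nodes has exactly $d^y$ nodes at levels $0,\dots,y$. The cycle is a concatenation of valleys with parameters $j_1,\dots,j_\ell$ whenever both of the following hold:

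- the tree at the bottom of valley $i$ has its first seed at level $r-j_i$;
- every other node, of prescribed height $y$, has no seed in its tree up to level $y$.

For each valley, these conditions forbid seeds at no more than $5d^r$ nodes and require a seed among at least $d^{r-j_i}/2$ other nodes. Their probability is therefore at least $\prod_ic\,p\,d^{r-j_i}$, for an absolute constant $c>0$. On this event, each node other than a bottom has exactly one lower neighbor, and that neighbor lies on the cycle.

The heights determine the decomposition into valleys, up to $2\ell$ choices of start and direction. The limiting mean number of rooted directed $k$-cycles under $\mathbb Q$ is $d^k$. We take $\ell$ large and even, so that (12) applies to $k$.

**(1) Node dropping.** Take $p=\varepsilon'd^{-r}$ with $0<\varepsilon'\le1$, and keep the subgraph induced by the nodes of height at most $r$. A ball of radius $r$ has at most $3d^r$ nodes, so the ratio is at most $3D\varepsilon'$. Choose $\varepsilon'$ to make this at most $\varepsilon$.

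Let $\mu_k$ be the limiting $\mathbb Q$-mean number of surviving $k$-cycles. Counting those with $\ell$ valleys gives

$$\sum_{\substack{\ell\le k\le(2r+1)\ell\\k\text{ even}}}\mu_k\lambda^{2k}\ \ge\ \frac1{2\ell}\Big(c\,\varepsilon'd\lambda^2\sum_{j=0}^r(d\lambda^4)^j\Big)^\ell .$$

Since $d\lambda^4\ge1$, the base exceeds 1 for some fixed $r$. Letting $\ell\to\infty$ and using (12) proves separation.

**(2) Cluster contraction.** Take $p=d^{-r}$. Every node of height between 1 and $2r$ merges with one lower neighbor. All other edges are kept.

In the limit, the number of clusters per node is at most $d^{-r}+e^{-d^r}\le2d^{-r}$. Heights are computed by flooding from the seeds. The type of a kept half-edge is then determined by the two endpoint heights, truncated at $2r+1$. There are $O(r)$ such types, so the ratio is $O(rd^{-r})$.

Count the $\ell$-cycles of $H$ whose edges all join two nodes of height $r$. Each is a concatenation of $\ell$ valleys in $G$. The bottom of a $j$-valley must have a seed at level $r-j$ of its hanging tree. The limiting $\mathbb Q$-mean of the count is therefore at most

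$$\Big(\sum_{j=0}^rd^{2j+1}\,p\,d^{r-j}\Big)^\ell\le(2d^{r+1})^\ell.$$

All these cycles have even length at least $\ell$ in $G$. By (12), each contributes positively to the difference between the two model means. Those made only of $r$-valleys contribute at least $(c\,d^{r+1}\lambda^{2r+1})^\ell/(4\ell)$. The two means $a,a'$ thus satisfy

$$(\sqrt a-\sqrt{a'})^2\ge\frac{c'}{\ell^2}\Big(\tfrac12c^2\,d\lambda^2\,(d\lambda^4)^r\Big)^\ell .$$

When $d\lambda^4>1$, choose $r$ so large that the base exceeds 1 and the ratio is at most $\varepsilon$. Letting $\ell\to\infty$ proves separation. ∎

### D.2 Proof of Proposition 5

**Padding suffices.** Padded substructures cover all edges and retain their endpoints, so they determine $G$. Since $d\lambda^2\ge1$, the series $\sum_{k\text{ even}}d^k\lambda^{2k}/2k$ diverges. By (12), the cycle counts of $G$ separate the models.

**Lower bound on bits.** Both models satisfy the hypothesis of Theorem 3. A separating network must therefore have $2^b\varepsilon>\min(\varepsilon_0,\varepsilon_0')$, where $\varepsilon_0$ and $\varepsilon_0'$ are the constants for the two models.

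**Upper bound on bits.** Use the contraction network above, with $r=O(\log(1/\varepsilon))$ chosen so that $2d^{-r}<\varepsilon$. Each kept half-edge also sends its address, which is the sequence of half-edge numbers leading to it from the root of its cluster. This takes $O(r)$ bits. All ports become singletons, so $H$ determines $G$ and separates the models. ∎
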